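\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\T}{\mathcal T}
\newcommand{\TW}{\mathcal T_{\mathcal W}}
\newcommand{\TQ}{\mathcal T^{\mathcal Q}}
\newcommand{\ch}{\mathcal C}
\newcommand{\leaf}{\mathcal N_{\mathrm{leaf}}}
\newcommand{\inter}{\mathcal N_{\mathrm{int}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE\bf Optimality of Q-Tree Search:\\
A Short Proof by a Conserved Quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Larsson, Maity and
Tsiotras that Q-tree search returns the minimal optimal tree for the
information bottleneck objective. We add to the objective of a tree the
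Q-values of its leaves. No expansion increases this sum, and the expansions
made by the search conserve it. One chain of inequalities then gives the
theorem, with no induction on depth and no subproblems. The proof covers ties,
cells of probability zero, and every initial tree allowed in the original
statement. A small example illustrates the argument.
\end{abstract}

\section{Introduction}

Multi-resolution trees let an agent with limited resources describe its
environment finely in some places and coarsely in others. Larsson, Maity and
Tsiotras \cite{LMT} proposed choosing such a tree by the information bottleneck
(IB) principle \cite{IB}, and introduced the Q-tree search algorithm for this
purpose. Their main result \cite[Theorem 4.8]{LMT} says that the algorithm,
started at any subtree of a minimal optimal tree, returns exactly that tree.
Later work relies on this guarantee. In \cite{Dual}, the main lemma of
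\cite{LMT} is used to express a Lagrangian dual function through the
Q-function, and in \cite{JL} the algorithm is the optimal benchmark for a
sampling method.

The underlying pruning problem is much older. Breiman, Friedman, Olshen and
Stone \cite[Section 10.2]{CART} showed that a bottom-up recursion yields the
smallest optimally pruned subtree of a decision tree. Versions of this result
appear for reduced error pruning \cite{EK} and for trees that represent
stopping times \cite[Lemma 2]{NT}. Their common method, induction on the tree,
gives the simplest earlier route to the theorem that we know.

These arguments, like the one in \cite{LMT}, must first establish what the
recursion computes. They pose an optimization problem below every node,
assemble its solution from the solutions below the children, and carry the
treatment of ties through the induction.

In this paper, we show that this step can be omitted. We use the recursion only
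to find the sign of the change in one quantity under one expansion. The device
itself is classical. It is the deterministic form of the supermartingale
argument for the Snell envelope in optimal stopping \cite{Snell},
\cite[Chapter I]{PS}, and it is akin to potential-based reward shaping
\cite{NHR}. Our contribution is the resulting proof for Q-tree search, which
starts from the definitions and uses no cited result.

Section~\ref{sec:prelim} fixes the notation for trees and encoders, and
Section~\ref{sec:problem} states the optimization problem.
Section~\ref{sec:alg} presents the algorithm and the theorem, and compares the
proof with earlier ones. An example follows in Section~\ref{sec:example}, and
closing remarks in Section~\ref{sec:concl}. The proof is in
Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quadtree Decompositions}

Let $\TW$ be a finite rooted tree whose leaves are the cells of an environment
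$\mathcal W$. The main example is the full quadtree of a square grid, but any
finite rooted tree is allowed. We write $\ch(t)$ for the set of children of a
node $t$ in $\TW$.

\begin{definition}\normalfont
The set $\TQ$ consists of the subtrees of $\TW$ that contain the root and, for
each of their nodes $t$, contain either all or none of $\ch(t)$. For
$\T\in\TQ$, the set $\leaf(\T)$ consists of the nodes of $\T$ with no child in
$\T$, and $\inter(\T)$ consists of its other nodes.
\end{definition}

\begin{definition}\normalfont
Let $\T\in\TQ$ and $t\in\leaf(\T)\cap\inter(\TW)$. The \emph{expansion} of $t$
adds the nodes $\ch(t)$ to $\T$. The resulting tree is denoted by
$\T+t\in\TQ$.
\end{definition}

From now on, trees are members of $\TQ$. Since children are present all
together or not at all,
\begin{equation}\label{eq:inside}
\T\subseteq\T' \ \text{ and }\ t\in\leaf(\T)\setminus\leaf(\T')
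\quad\Longrightarrow\quad \T+t\subseteq\T'.
\end{equation}
If $\T\subsetneq\T'$, such a node $t$ exists: take the parent of a shallowest
node of $\T'$ that is not in $\T$. Hence every tree containing $\T$ is reached
from $\T$ by a sequence of expansions.

\subsection{Trees as Signal Encoders}

Let $X$ be a random cell and let $Y$ be a finitely valued relevant variable,
with joint distribution $p(x,y)$. A tree $\T$ encodes $X$ as the leaf $T$ of
$\T$ that lies at or above $X$. For any node $t$ of $\TW$, put
\[
p(t,y)=\sum_{\text{cells $x$ at or below $t$}}p(x,y),
\qquad p(t)=\sum_y p(t,y).
\]
These numbers do not depend on $\T$. Restricted to $t\in\leaf(\T)$, they give
the distributions of $(T,Y)$ and of $T$.

\section{Problem Formulation}\label{sec:problem}

Fix $\beta>0$. We drop $\beta$ and the subscript $Y$ from the notation of
\cite{LMT}. The problem is to maximize the IB Lagrangian
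\[
L(\T)=I(T;Y)-\frac1\beta\,I(T;X)
\]
over $\TQ$, and a maximizer is called \emph{optimal}. As $T$ is a function of
$X$, we have $I(T;X)=H(T)$. Thus
\[
L(\T)=\sum_{t\in\leaf(\T)}\varphi(t),\qquad
\varphi(t)=\sum_y p(t,y)\log\frac{p(t,y)}{p(t)p(y)}
+\frac1\beta\,p(t)\log p(t),
\]
where terms of probability zero are read as $0$. An expansion replaces the leaf
$t$ by the leaves $\ch(t)$, so
\begin{equation}\label{eq:local}
L(\T+t)-L(\T)=\Delta\hat L(t),\qquad\text{where}\quad
\Delta\hat L(t)=\sum_{t'\in\ch(t)}\varphi(t')-\varphi(t).
\end{equation}
This is the node-wise increment of \cite{LMT}. It is written there, following
\cite{AIB}, in terms of a Jensen--Shannon divergence. We need only that it does
not depend on $\T$.

\section{Algorithmic Solution}\label{sec:alg}

We now recall the algorithm and state its guarantees. The two results of this
section are proved in the appendix.

\subsection{The Q-tree Search Algorithm}

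\begin{definition}[\cite{LMT}]\normalfont
The \emph{Q-function} is given by $\hat Q(t)=0$ for $t\in\leaf(\TW)$ and by
\begin{equation}\label{eq:Q}
\hat Q(t)=\max\Big\{\Delta\hat L(t)+\sum_{t'\in\ch(t)}\hat Q(t'),\ 0\Big\}
\qquad\text{for } t\in\inter(\TW).
\end{equation}
\end{definition}

In \cite{LMT}, the number $\hat Q(t)$ is also written $Q_Y(\T,\T+t;\beta)$.
Algorithm~\ref{alg:Q} is the search in node-wise notation. Each step is a valid
expansion because $\hat Q$ vanishes on $\leaf(\TW)$, and the search terminates
because $\TW$ is finite.

\begin{algorithm}[ht]
\KwData{$p(x,y)$, $\beta>0$, an initial tree $\T_0$}
\KwResult{$\T^*$}
compute $\hat Q$ and set $\T\leftarrow\T_0$\;
\While{some $t\in\leaf(\T)$ has $\hat Q(t)>0$}{
choose such a $t$ with $\hat Q(t)$ largest and set $\T\leftarrow\T+t$\;}
$\T^*\leftarrow\T$\;
\caption{Q-tree search \cite{LMT}.}\label{alg:Q}
\end{algorithm}

There may be several optimal trees. The next notion singles out the one that
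the search finds.

\begin{definition}[\cite{LMT}]\normalfont
A tree $\T$ is \emph{minimal} if $L(\T')<L(\T)$ for every tree
$\T'\subsetneq\T$.
\end{definition}

\begin{theorem}[{\cite[Theorem 4.8]{LMT}}]\label{thm:main}\normalfont
Let $\tilde\T$ be minimal and optimal. If Q-tree search starts at a tree
$\T_0\subseteq\tilde\T$ and returns $\T^*$, then $\T^*=\tilde\T$.
\end{theorem}

An optimal tree with the fewest nodes is minimal, so $\tilde\T$ exists. The
one-node tree is always an admissible $\T_0$, so the theorem also shows that
$\tilde\T$ is unique. The proof rests on the quantity
\[
U(\T)=L(\T)+\sum_{t\in\leaf(\T)}\hat Q(t),
\]
which the search conserves. The same argument identifies $U$ and describes the
output for an arbitrary initial tree. This by-product is not needed for
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:any}\normalfont
Let Q-tree search start at any tree $\T_0$ and return $\T^*$. Then
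\[
L(\T^*)=U(\T_0)=\max\{L(\T):\T\supseteq\T_0\},
\]
and $\T^*$ is contained in every tree $\T\supseteq\T_0$ that attains this
maximum.
\end{proposition}

The one-node tree has $L=0$, so the optimal value is the Q-value of the root,
as in \cite[Proposition 4.4]{Dual} up to sign and scale. The meaning of
$\hat Q$, with which the earlier proofs begin, is thus obtained last.

\subsection{Comparison with Earlier Proofs}

Written out in full, a proof of Theorem~\ref{thm:main} by the induction of
\cite{CART,EK,NT} has four parts:
\begin{enumerate}
\item Define the pruned subtrees rooted at each node $t$, and their gains.
\item Split each nontrivial such subtree into subtrees rooted at the children
of $t$, and conversely graft any choice of these onto $t$.
\item Show by induction, according to whether $t$ is expanded, that
$\hat Q(t)$ bounds every gain, that a recursively built subtree attains the
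bound, and that this subtree lies in every other one that attains it.
\item Identify the recursively built tree with the output of the search
started at $\T_0$.
\end{enumerate}
In \cite{LMT}, the corresponding work is spread over Definition 4.3, Lemmas 4.6
and 4.7, and the proof of Theorem 4.8.

Our proof replaces the first three parts by the single identity
\eqref{eq:step}. Its only iteration is along a sequence of expansions, which
the fourth part requires in any case. The upper bound, its attainment and the
treatment of ties are all read off the chain \eqref{eq:chain}.

One could also go through optimal stopping. Draw a random root-to-leaf path
that visits each node $t$ with probability $\mu(t)>0$. Trees then correspond to
stopping times, as in \cite{NT}. The reward $\varphi/\mu$ has Snell envelope
$(\varphi+\hat Q)/\mu$, and $U(\T)$ is the expectation of the stopped envelope.
That route needs an auxiliary measure, this change of variables and the
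optional sampling theorem. Identity \eqref{eq:step} makes all three
unnecessary.

\subsection{Influence of $p(x,y)$}

No positivity assumption on $p(x,y)$ is needed. If $p(t)=0$, then
\eqref{eq:local} gives $\Delta\hat L(t)=0$, which is the value obtained as a
limit in \cite[Proposition 4.9]{LMT}. In fact, the proofs use nothing about $L$
except that its increment depends only on the expanded node. They also do not
use the rule of choosing the largest Q-value, so leaves with $\hat Q>0$ may be
expanded in any order.

\section{Numerical Example}\label{sec:example}

Consider a $4\times4$ grid with root $r$, quadrants $t_1,\dots,t_4$, uniform
$p(x)$ and a binary occupancy variable $Y$. Let $t_1$ and $t_2$ be
checkerboards of surely free and surely occupied cells. Let each cell of $t_3$
and $t_4$ be occupied with probability $1/2$. With logarithms to base $2$,
\[
\Delta\hat L(r)=-\frac2\beta,\qquad
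\Delta\hat L(t_1)=\Delta\hat L(t_2)=\frac14-\frac1{2\beta},\qquad
\Delta\hat L(t_3)=\Delta\hat L(t_4)=-\frac1{2\beta}.
\]
For $\beta=16$, the search started at the root passes through the first four
trees below. Values are in units of $1/32$.
\begin{center}
\begin{tabular}{lrrr}
\hline
Expanded nodes & $L$ & Sum of $\hat Q$ over leaves & $U$\\
\hline
none & $0$ & $10$ & $10$\\
$r$ & $-4$ & $14$ & $10$\\
$r,t_1$ & $3$ & $7$ & $10$\\
$r,t_1,t_2$ (output) & $10$ & $0$ & $10$\\
\hline
$r,t_1,t_2,t_3$ (not visited) & $9$ & $0$ & $9$\\
\hline
\end{tabular}
\end{center}
The objective first falls and then rises, while $U$ stays constant. The search
stops as soon as the two agree.

\section{Conclusions}\label{sec:concl}

We have proved the optimality theorem for Q-tree search in its full generality
by following one quantity along the search. This quantity dominates the
objective and cannot increase under expansion. The search keeps it constant
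until it equals the objective, and these facts determine the output.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Recall that $U(\T)=L(\T)+\sum_{t\in\leaf(\T)}\hat Q(t)$. Since $\hat Q\ge0$, we
have $U(\T)\ge L(\T)$, with equality exactly when $\hat Q$ vanishes on the
leaves of $\T$. By the stopping rule, equality holds for $\T^*$.

Expanding a leaf $t$ replaces it by its children, so \eqref{eq:local} gives
\begin{equation}\label{eq:step}
U(\T+t)-U(\T)=\Delta\hat L(t)+\sum_{t'\in\ch(t)}\hat Q(t')-\hat Q(t).
\end{equation}
By \eqref{eq:Q}, this is at most $0$, and it equals $0$ when $\hat Q(t)>0$.
Thus no expansion increases $U$, and the search conserves $U$. Since $\tilde\T$
is reached from $\T_0$ by expansions and is optimal,
\begin{equation}\label{eq:chain}
L(\T^*)=U(\T^*)=U(\T_0)\ \ge\ U(\tilde\T)\ \ge\ L(\tilde\T)\ \ge\ L(\T^*).
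\end{equation}
Equality therefore holds throughout. In particular $U(\tilde\T)=L(\tilde\T)$,
so $\hat Q$ vanishes on the leaves of $\tilde\T$, and the search never expands
one of them. The search starts inside $\tilde\T$, so by \eqref{eq:inside} it
stays inside, and $\T^*\subseteq\tilde\T$. As $L(\T^*)=L(\tilde\T)$, minimality
gives $\T^*=\tilde\T$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:any}}

Let $\tilde\T$ now be any maximizer of $L$ among the trees containing $\T_0$.
The output $\T^*$ is one of these trees, so $L(\tilde\T)\ge L(\T^*)$. The
preceding proof therefore applies except for its last sentence. It gives
equality throughout \eqref{eq:chain} and $\T^*\subseteq\tilde\T$.
\hfill$\square$

\end{document}
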